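\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{hyperref}

\declaretheorem[numberwithin=section]{theorem}
\declaretheorem[sibling=theorem]{lemma}
\declaretheorem[sibling=theorem]{proposition}
\declaretheorem[sibling=theorem]{corollary}

\newcommand{\F}{\mathbb{F}}
\newcommand{\tO}{\widetilde{O}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dtw}{dtw}
\DeclareMathOperator{\diag}{diag}

\title{Solving systems of linear equations through directed treewidth\\ and application to zero forcing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A$ be an $n\times n$ matrix over any field, with at most $m\geq n$ non-zero elements and nullity $\nu$, whose digraph has directed treewidth less than $k$. Given only $A$, we compute $\det A$ deterministically in $\tO(mk+nk^{\omega-1})$ time, counting each field operation as one step. We solve $Ax=b$ within the same bound with $k+\nu$ in place of $k$. Directed treewidth and nullity are both at most the zero forcing number, so a small zero forcing set can be exploited without ever being found. If $\omega>2$ and $A$ is non-singular, a Las Vegas variant solves $Ax=b$ in $\tO(mk^{\tau})$ time with $\tau<\omega-1$. Finally, over an infinite field with $\omega>2$, a class of digraphs closed under butterfly minors admits a near-linear time determinant algorithm if and only if its directed treewidth is bounded.
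\end{abstract}

\section{Introduction}

Which patterns of non-zero elements make a linear system easy? We study this question for exact computation over an arbitrary field $\F$. The input is a matrix $A\in\F^{n\times n}$ with at most $m\geq n$ non-zero elements. Its \emph{digraph} has an edge $(u,v)$ whenever $u\neq v$ and $A_{u,v}\neq 0$.

With no assumption on the pattern, $Ax=b$ can be solved in $O(n^\omega)$ time \cite{IMH}, where $\omega\leq 9/4$ is the matrix multiplication exponent \cite{OpenAI,Li}, or in $\tO(mn)$ randomized time by Wiedemann's algorithm \cite{Wiedemann}. Better bounds are known when the underlying \emph{undirected} graph has small separators. Nested dissection \cite{LRT} was extended to non-singular matrices over any field by Alon and Yuster \cite{AY}. For treewidth $k$, Fomin et al.\ \cite{Fomin} obtained $O(nk^3)$ time with no assumption on the pivots. This was improved to $O(nk^2)$ \cite{FHT} and to $O(nk^{\omega-1})$ \cite{Solomonik}.

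Zero forcing \cite{AIM} gives a second family of easy patterns. Wang, Xu and Zhou \cite{WXZ} showed that a given zero forcing set of size $k$ reduces $A$ to a $k\times k$ \emph{core matrix} in $O(mk)$ time. Once the core matrix is factored, each system takes $O(k^2+m)$ time. A similar reduction is used to encode low-density parity-check codes \cite{RU}. This method uses the directions of the edges, and it applies to patterns of arbitrarily large treewidth. However, the set must be supplied, and finding a smallest one is NP-hard \cite{TD}. Moreover, the zero forcing number is $n-2$ already for a star.

Both families have small \emph{directed treewidth}, the parameter of Johnson, Robertson, Seymour and Thomas \cite{JRST}, and so do many other patterns. For example, take an acyclic orientation of a bounded degree expander, add as many isolated vertices, and join one new vertex to all others in both directions. This sparse, strongly connected digraph has directed treewidth $1$, while its treewidth and zero forcing number are $\Omega(n)$.

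The closest earlier work on directed separators in linear algebra concerns elimination trees of unsymmetric matrices \cite{EL,KU}. That theory assumes that the diagonal pivots do not vanish, which can fail even for a non-singular matrix. Directed Laplacian systems can be solved in near-linear time \cite{Cohen}, but approximately and over the reals. For general matrices of constant directed treewidth, we know of no earlier subquadratic algorithm for the determinant or for non-singular systems.

\paragraph{Our contribution}
We show that both problems take near-linear time. In matrix terms, a zero forcing set of size $w$ permutes $A$ so that it vanishes above its $w$th superdiagonal and has no zero on that superdiagonal. We drop the second requirement. The first one can then be met approximately by a fast algorithm. The price is that the single core matrix becomes a sequence of core matrices, each of which changes the basis used by all earlier variables. We apply these changes in batches, so that each non-zero element of $A$ is still multiplied by only one vector of length $O(w)$.

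\begin{restatable}[Main]{theorem}{main}\label{thm:main}
Let $\F$ be any field. Let $A\in\F^{n\times n}$ have at most $m\geq n$ non-zero elements and nullity $\nu$, and let its digraph have directed treewidth less than $k$. Put $\kappa=k+\nu$. The following can be done deterministically, given only $A$.
\begin{enumerate}
\item Compute $\det A$ in $\tO(mk+nk^{\omega-1})$ time.
\item In $\tO(m\kappa+n\kappa^{\omega-1})$ time, compute a basis of $\ker A$ and a data structure that, for each $b\in\F^n$, solves $Ax=b$ or reports that there is no solution in $\tO(m+n\kappa)$ time.
\end{enumerate}
\end{restatable}

Removing $\nu$ from the second part would solve all sparse systems in near-linear time. Indeed, for every square matrix $C$, the digraph of $\left[\begin{smallmatrix}0&0\\C&0\end{smallmatrix}\right]$ is acyclic. In the setting of zero forcing, the nullity is small automatically.

\begin{corollary}\label{cor:zf}
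If $A$ has a zero forcing set of size $k$, then $Ax=b$ can be solved deterministically in $\tO(mk+nk^{\omega-1})$ time, without knowing the set or its size.
\end{corollary}

Up to logarithmic factors, this is the $O(mk)$ bound of \cite{WXZ} whenever $m\geq nk^{\omega-2}$ or $k$ is polylogarithmic. For sparser matrices the second term dominates, and randomization reduces it.

\begin{theorem}\label{thm:sparse}
Suppose that $\omega>2$ over $\F$. There is a constant $\tau<\omega-1$ such that, for non-singular $A$ as in Theorem~\ref{thm:main}, a Las Vegas algorithm solves $Ax=b$ in $\tO(mk^{\tau})$ expected time.
\end{theorem}

For $m=O(n)$, this has a smaller exponent of $k$ than the bound $O(nk^{\omega-1})$ for undirected treewidth. To our knowledge, it is new even for sparse band matrices.

Our last result shows that directed treewidth is the exact boundary of near-linear time for determinants, among classes closed under butterfly minors, when the field is infinite and $\omega>2$.

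\begin{theorem}\label{thm:lower}
Let $\F$ be infinite, and let $\mathcal C$ be a class of digraphs that is closed under butterfly minors and has unbounded directed treewidth. If the determinants of all matrices whose digraph is in $\mathcal C$ can be computed in $O(m^c)$ time, where $c\geq1$, by a deterministic algorithm using field operations and zero tests, then $c\geq\omega/2$.
\end{theorem}

\section{Preliminaries}

Let $[n]=\{1,\ldots,n\}$. A field operation, a zero test and an operation on $O(\log n)$-bit integers each take unit time. The notation $\tO$ hides factors polylogarithmic in $n$. We write $A_{I,J}$ for the submatrix with rows $I$ and columns $J$, and use $*$ for all indices. We write $[X\ \ Y]$ for horizontal and $(X;Y)$ for vertical concatenation. A matrix may have no rows or no columns.

As usual, an upper bound on time that contains $\omega$ is meant with $\omega+\varepsilon$ in its place, for any fixed $\varepsilon>0$. A \emph{generalized inverse} of $B$ is a matrix $S$ with $BSB=B$. The system $By=b$ is solvable if and only if $BSb=b$, and $BS=I$ if $B$ has full row rank.

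\begin{proposition}[\cite{IMH}]\label{pro:dense}
For a matrix with $O(w)$ rows and columns, the rank, a basis of the kernel, a generalized inverse and, if it is square, the determinant can be computed in $O(w^\omega)$ time.
\end{proposition}

Let $G=(V,E)$ be a digraph. A set $X\subseteq V\setminus S$ is \emph{$S$-normal} if no walk in $G-S$ leaves $X$ and returns to it. A \emph{directed tree decomposition} \cite{JRST} consists of a rooted tree, a partition of $V$ into non-empty bags $\beta(t)$ indexed by its nodes, and a guard $\gamma(e)\subseteq V$ for each tree edge $e$. Let $V_t$ be the union of the bags in the subtree of $t$. We require $V_t$ to be $\gamma(e)$-normal when $e$ joins $t$ to its parent. Let $\Gamma(t)$ be the union of $\beta(t)$ and the guards of the edges at $t$. The \emph{directed treewidth} $\dtw(G)$ is the least possible value of $\max_t|\Gamma(t)|-1$. We use it through the following standard property.

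\begin{proposition}\label{pro:sep}
If $\dtw(G)<k$, then every $U\subseteq V$ has a subset $S$ of size at most $k$ such that each strong component of $G[U]-S$ has at most $|U|/2$ vertices.
\end{proposition}
\begin{proof}
Assume $U\neq\emptyset$, and let $t$ be a deepest node with $|V_t\cap U|>|U|/2$. By normality, a strong component of $G-\Gamma(t)$ is either disjoint from $V_t$ or contained in $V_{t'}$ for a child $t'$ of $t$. In both cases it contains at most half of $U$. Take $S=\Gamma(t)\cap U$.
\end{proof}

Given an ordering of $V$, identify $V$ with $[n]$ in this order. Let $\partial_i$ be the set of vertices $u\leq i$ that have an out-neighbor greater than $i$. The \emph{width} of the ordering is $\max_i|\partial_i|$. The least width of an ordering is known as the directed pathwidth.

In zero forcing, a set $Z$ is colored blue initially. A blue vertex with exactly one non-blue out-neighbor may \emph{force} that neighbor to become blue. If all vertices can be made blue, $Z$ is a \emph{zero forcing set} of $G$, and of every matrix with digraph $G$. Such a matrix has nullity at most $|Z|$ \cite{AIM,Hogben}. The next proposition is the directed form of a known comparison \cite{Barioli}. Together with the bound on the nullity, it reduces Corollary~\ref{cor:zf} to Theorem~\ref{thm:main}.

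\begin{proposition}\label{pro:compare}
A zero forcing set $Z$ gives an ordering of width at most $|Z|$. If $G$ has an ordering of width $w$, then $\dtw(G)\leq w$.
\end{proposition}
\begin{proof}
List $Z$ first, and then the other vertices as they are forced. When $i\geq|Z|$ vertices are blue, $i-|Z|$ distinct vertices have performed a force, and all their out-neighbors are blue. Hence $|\partial_i|\leq|Z|$, which also holds trivially for $i<|Z|$.

For the second statement, take a path $t_1,\ldots,t_n$ rooted at $t_1$, with $\beta(t_i)=\{i\}$ and guard $\partial_i$ on the edge $t_it_{i+1}$. The set $\{i+1,\ldots,n\}$ is $\partial_i$-normal, and $\Gamma(t_i)\subseteq\partial_{i-1}\cup\{i\}$.
\end{proof}

A matrix is \emph{$w$-Hessenberg} if $A_{i,j}=0$ whenever $j>i+w$.

\begin{proposition}\label{pro:hess}
Given an ordering of width $w$ of the digraph of $A$, we can permute the rows and columns of $A$ into a $w$-Hessenberg matrix in $O(m)$ time.
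\end{proposition}
\begin{proof}
Arrange the columns in the given order, and sort the rows by the position of their last non-zero element, with zero rows first. For each $j$, the rows in $[j]\setminus\partial_j$ are supported on $[j]$, and there are at least $j-w$ of them. So the $i$th sorted row is supported on the first $i+w$ columns.
\end{proof}

\section{Finding an ordering of small width}

In this section, we find an ordering of width $O(k\log^2n)$ in $\tO(mk)$ time. The tools are standard: the region growing of Leighton and Rao \cite{LR}, and multiplicative updates of lengths as in \cite{ENRS,GK}. We give the details because we need a deterministic algorithm with this running time.

In the next two lemmas, $H$ is a digraph with $n\geq2$ vertices and at most $m\geq n$ edges. Given lengths $\ell(v)$ on the vertices, the length of a path is the sum over all its vertices, including both ends.

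\begin{lemma}\label{lem:grow}
Given positive integer lengths with sum $W=n^{O(1)}$, and $\Delta>0$, we can find one of the following in $O(m\log n)$ time.
\begin{enumerate}
\item[(a)] A set $S$ of size $O(W\log n/\Delta)$ such that each strong component of $H-S$ has at most $7n/8$ vertices.
\item[(b)] A set $U$ of at least $3n/4$ vertices, and an out-tree and an in-tree with a common root $r$, both containing $U$, whose paths from and to $r$ have length at most $\Delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\theta=\lceil\log_2 2n\rceil/\Delta$. We maintain an induced subgraph $H'$, initially $H$, and a set $S$, initially empty. Pick a vertex $r$ of $H'$, and let $d(v)$ be the least length of a path from $r$ to $v$ in $H'$. For $\rho\geq0$, define the ball and the shell
\[
D_\rho=\{v: d(v)\leq\rho\},\qquad S_\rho=\{v: d(v)-\ell(v)\leq\rho<d(v)\}.
\]
If $D_\rho$ is empty, then $S_\rho=\{r\}$. Otherwise, $S_\rho$ is the set of out-neighbors of $D_\rho$ in $H'-D_\rho$. Call $\rho$ \emph{good} if $|S_\rho|\leq\theta\,(W/n+\ell(D_\rho\cup S_\rho))$.

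Some $\rho<\Delta$ is good. To see this, let $\varphi(\rho)=W/n+\int_0^\rho|S_t|\,dt$. Then
\[
\varphi(\rho)\leq W/n+\ell(D_\rho\cup S_\rho)\leq2W.
\]
If no $\rho<\Delta$ were good, then $\varphi'>\theta\varphi$ at all but finitely many points of $[0,\Delta)$. This would give $\varphi(\Delta)>(W/n)e^{\theta\Delta}\geq2W$.

Dijkstra's algorithm finds the first good $\rho$, spending $O(\log n)$ time for each vertex of $D_\rho\cup S_\rho$ and each edge incident with these vertices. We run this search and the same search in the reverse of $H'$, alternating their steps. As soon as one of them ends with $|D_\rho|\leq7n/8$, we abandon the other, add $S_\rho$ to $S$, delete $D_\rho\cup S_\rho$ from $H'$, and pick a new $r$. The time of both searches is charged to the deleted vertices and their edges. If instead both searches end with balls of more than $7n/8$ vertices, we return (b), with $U$ the intersection of the balls. The total time is $O(m\log n)$.

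Suppose $H'$ becomes empty. There were at most $n$ deletions, of disjoint sets, so $|S|\leq2\theta W$. Consider a strong component of $H-S$ and the first deletion that meets it. At that moment it lies in $H'$, meets the ball and avoids the shell. It is therefore contained in the ball, and (a) holds.
\end{proof}

\begin{lemma}\label{lem:separator}
Suppose $H$ has a set $S^*$ of at most $k$ vertices, $k\geq1$, such that each strong component of $H-S^*$ has at most $n/2$ vertices. Without knowing $k$, we can find in $O(mk\log^2n)$ time a set $S$ of size $O(k\log n)$ such that each strong component of $H-S$ has at most $7n/8$ vertices.
\end{lemma}
\begin{proof}
We may assume $k\leq n$. Suppose first that $k$ is known. Start with $\ell(v)=32n$ for all $v$. In each round, apply Lemma~\ref{lem:grow} with $\Delta=W/(32k)$, where $W$ is the current total length. Outcome (a) gives the required set.

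In outcome (b), consider the $2|U|$ tree paths from $r$ to $U$ and from $U$ to $r$. Let $\lambda(v)\in[0,1]$ be the fraction of them that contain $v$. These values are computed in linear time by counting the vertices of $U$ in each subtree. Replace each $\ell(v)$ by $\lceil(1+\lambda(v))\ell(v)\rceil$.

The sum $\sum_v\lambda(v)\ell(v)$ is the average length of the paths, so it is at most $\Delta$. Rounding adds at most $n\leq\Delta$ to $W$. Thus $W$ grows by a factor of at most $1+1/(16k)\leq2^{1/(8k)}$.

If both paths of a vertex $u\in U$ avoid $S^*$, then $u$ and $r$ are in the same strong component of $H-S^*$. This holds for at most $n/2\leq2|U|/3$ vertices $u$, and hence $\sum_{v\in S^*}\lambda(v)\geq1/6$. Since $1+\lambda\geq2^\lambda$ on $[0,1]$, after $R$ rounds with outcome (b) some $v\in S^*$ satisfies
\[
32n\cdot2^{R/(6k)}\leq\ell(v)\leq W\leq32n^2\cdot2^{R/(8k)}.
\]
It follows that $R\leq24k\log_2n$.

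If $k$ is unknown, try the guesses $1,2,4,\ldots$, capped at $n$, and abandon a guess when it exceeds its bound on $R$. The upper bound on $W$ does not depend on $S^*$, so $W=O(n^5)$ for every guess.
\end{proof}

\begin{theorem}\label{thm:order}
Let $G$ have $n$ vertices, at most $m\geq n$ edges, and $\dtw(G)<k$. Given only $G$, an ordering of width $O(k\log^2n)$ can be found in $O(mk\log^3n)$ time.
\end{theorem}
\begin{proof}
To order a set $U$ with $|U|\geq2$, apply Lemma~\ref{lem:separator} to $G[U]$, as Proposition~\ref{pro:sep} allows. List the resulting set $S$ first. Then list the strong components of $G[U]-S$ so that every edge between two of them points to the earlier one, and order each component recursively. The recursion has depth $O(\log n)$, and the sets at one depth are disjoint. This gives the running time.

Let $(u,v)$ be an edge with $u\leq i<v$, and consider the deepest call whose set $U$ contains both ends. Then $u$ belongs to the set $S$ of this call. Otherwise $u$ and $v$ would lie in different components, and the edge would point to the later one. Also, $U$ is an interval of the ordering, so it contains $i$. Only $O(\log n)$ calls contain $i$, and therefore $|\partial_i|=O(k\log^2n)$.
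\end{proof}

\section{Solving $Ax=b$ through an ordering}

We first define the core matrices and bound their sizes. We then give the algorithm for Theorem~\ref{thm:main}, followed by its randomized variant.

Throughout this section, $A$ is $w$-Hessenberg with $1\leq w\leq n$. We fix a block size $h$ with $w\leq h\leq n$. By appending an identity block, which at most doubles $n$, we assume $n=Nh$. Let $c_0=0$ and $c_j=\min(n,jh+w)$ for $j\in[N]$. For $0\leq p\leq q\leq N$, define
\[
I_{p,q}=\{ph+1,\ldots,qh\},\qquad J_{p,q}=\{c_p+1,\ldots,c_q\},\qquad A[p,q]=A_{I_{p,q},J_{p,q}}.
\]
The rows in $I_{0,j}$ are supported on $J_{0,j}$. So $A$ is block lower triangular, although its diagonal blocks $A[j-1,j]$ need not be square or of full rank.

\subsection{Core matrices}

A \emph{core matrix} of the interval $(p,q)$ has the form $B=[Y\ \ A[p,q]]$. The dense matrix $Y$ describes how the freedom left by the earlier equations affects the rows $I_{p,q}$. If $q>p+1$, let $r=\lfloor(p+q)/2\rfloor$ and write
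\begin{equation}\label{eq:split}
B=\begin{bmatrix}Y'&A[p,r]&0\\Y''&C&A[r,q]\end{bmatrix},\qquad C=A_{I_{r,q},J_{p,r}}.
\end{equation}
We split a right-hand side as $b=(b';b'')$ in the same way. The next lemma reduces $B$ to core matrices of the two halves.

\begin{lemma}\label{lem:split}
Let the columns of $(T';X')$ be a basis of the kernel of $B'=[Y'\ \ A[p,r]]$, and let $B''=[Y''T'+CX'\ \ A[r,q]]$. If $B'(z';x')=b'$, then
\[
(y;x'')\mapsto(z'+T'y;\ x'+X'y;\ x'')
\]
is a bijection from the solutions of $B''(y;x'')=b''-Y''z'-Cx'$ to the solutions of $B(z;x)=b$.
\end{lemma}
\begin{proof}
Each solution of the first block row of \eqref{eq:split} has the displayed form for a unique pair $(y;x'')$, and each pair gives such a solution. Substituting this form into the second block row gives the equation for $B''$.
\end{proof}

The case $b=0$, $z'=0$, $x'=0$ shows by induction that \textsc{FindCores}$(p,q,Y)$, in Figure~\ref{alg:cores}, returns a pair $(T,X)$ such that the columns of $(T;X)$ are a basis of $\ker B$.

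\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.85\textwidth}
\begin{tabbing}
\quad\=\quad\=\kill
\textsc{FindCores}$(p,q,Y)$\\
\>if $q=p+1$\\
\>\>$B_q\gets[Y\ \ A[p,q]]$\\
\>\>$(T_q;X_q)\gets$ a basis of $\ker B_q$\\
\>\>return $(T_q,X_q)$\\
\>define $r,Y',Y'',C$ as in \eqref{eq:split}\\
\>$(T',X')\gets\textsc{FindCores}(p,r,Y')$\\
\>$(T'',X'')\gets\textsc{FindCores}(r,q,Y''T'+CX')$\\
\>return $(T'T'',\ (X'T'';X''))$
\end{tabbing}
\end{minipage}}
\caption{Compute the core matrices and their kernels.}
\label{alg:cores}
\end{figure}

The initial call is \textsc{FindCores}$(0,N,Y_0)$. Let $d_0$ be the number of columns of $Y_0$. We take $d_0=0$, except in Section~\ref{sec:sparse}, where $d_0=1$. For $j\in[N]$, let $d_j=\dim\ker B_j$. Let $M_j$ consist of the first $d_0+c_j$ columns of $[Y_0\ \ A]$, and define
\[
K_0=I_{d_0},\qquad K_j=(K_{j-1}T_j;\ X_j).
\]
The matrices $K_j$ are used only in the analysis. Writing all of them down would take quadratic time even for $w=h=1$.

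\begin{lemma}\label{lem:invariant}
The following statements hold.
\begin{enumerate}
\item The call on $(p,q)$ receives $Y=(M_p)_{I_{p,q},*}K_p$, and its output satisfies $K_q=(K_pT;X)$.
\item The columns of $K_j$ are a basis of the kernel of $(M_j)_{I_{0,j},*}$.
\item $\sum_{i\leq j}\rank B_i=\rank\,[Y_0\ \ A]_{I_{0,j},*}=d_0+c_j-d_j$. In particular, $d_j\leq d_0+w+\nu$.
\end{enumerate}
\end{lemma}
\begin{proof}
We prove the first statement in the order of execution. The input of the initial call has the stated form, and so does the output of a leaf, by the definition of $K_q$. If a call has the stated input, then so does its first child. That child returns with $K_r=(K_pT';X')$, so
\[
Y''T'+CX'=(M_p)_{I_{r,q},*}K_pT'+CX'=(M_r)_{I_{r,q},*}K_r.
\]
Thus the second child has the stated input. It returns with $K_q=(K_rT'';X'')=(K_pT'T'';X'T'';X'')$, as required.

For the second statement, use induction on $j$. The vectors annihilated by the rows $I_{0,j-1}$ of $M_j$ are exactly the vectors $(K_{j-1}z;x)$, and $(z;x)$ is unique. By the first statement, the rows $I_{j-1,j}$ map this vector to $B_j(z;x)$. So a basis of $\ker B_j$ gives the basis $K_j$.

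The rows $I_{0,j}$ of $[Y_0\ \ A]$ vanish outside $M_j$, so their rank is $d_0+c_j-d_j$. Summing $\rank B_i=d_{i-1}+(c_i-c_{i-1})-d_i$ gives the same value. Finally, any $jh$ rows of $A$ have rank at least $jh-\nu$, and $c_j\leq jh+w$.
\end{proof}

The core matrices at the leaves also determine the determinant.

\begin{lemma}\label{lem:det}
Let $d_0=0$. If some $B_j$ has rank less than $h$, then $\det A=0$. Otherwise, choose $S_j$ with $B_jS_j=I_h$, and let $Q_j=[S_j\ \ (T_j;X_j)]$. Then $Q_j$ is square, and
\[
\det A\cdot\prod_{j=1}^N\det Q_j=1.
\]
\end{lemma}
\begin{proof}
In the first case, the rows of $A$ are dependent by Lemma~\ref{lem:invariant}. In the second case, $d_j=c_j-jh$ for all $j$, so $Q_j$ is square of order $c_j-(j-1)h$. Let $\widehat Q_j=\diag(I_{(j-1)h},Q_j,I_{n-c_j})$.

We claim that the columns $(j-1)h+1,\ldots,c_j$ of $\widehat Q_1\cdots\widehat Q_{j-1}$ form the matrix $\diag(K_{j-1},I)$, padded below with zeros, and that the later columns are those of the identity. This is clear for $j=1$. Multiplication by $\widehat Q_j$ replaces the former columns by $\diag(K_{j-1},I)S_j$ followed by $K_j$, which proves the claim for $j+1$.

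The $h$ columns $\diag(K_{j-1},I)S_j$ are not changed by later factors. By Lemma~\ref{lem:invariant}, their image under $A$ is zero on the rows $I_{0,j-1}$ and is $B_jS_j=I_h$ on the rows $I_{j-1,j}$. Hence $A\widehat Q_1\cdots\widehat Q_N$ is lower triangular with unit diagonal.
\end{proof}

\subsection{The algorithm}

Here we take $h=w$ and $d_0=0$, so the core matrix of the initial call is $A$ itself. The data structure consists of all matrices computed by \textsc{FindCores}, and a generalized inverse $S_j$ of each $B_j$. A system $Ax=b$ is solved by the call \textsc{Solve}$(0,N,b)$ in Figure~\ref{alg:solve}.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.85\textwidth}
\begin{tabbing}
\quad\=\quad\=\kill
\textsc{Solve}$(p,q,b)$\\
\>if $q=p+1$\\
\>\>if $B_qS_qb\neq b$, stop all calls and report \texttt{"NO SOLUTION"}\\
\>\>$(z;x)\gets S_qb$\\
\>\>return $(z,x)$\\
\>look up $r,Y'',C,T',X'$ from the call of \textsc{FindCores} on $(p,q)$\\
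\>$(z',x')\gets\textsc{Solve}(p,r,b')$\\
\>$(y,x'')\gets\textsc{Solve}(r,q,b''-Y''z'-Cx')$\\
\>return $(z'+T'y,\ (x'+X'y;x''))$
\end{tabbing}
\end{minipage}}
\caption{Solve a system using the stored core matrices.}
\label{alg:solve}
\end{figure}

\begin{theorem}\label{thm:hess}
Let $A$ be $w$-Hessenberg. In $\tO(mw+nw^{\omega-1})$ time, we can compute $\det A$, and either conclude that $\nu>w$ or obtain a basis of $\ker A$ and the data structure. In the latter case, \textsc{Solve} is correct and takes $\tO(m+nw)$ time.
\end{theorem}
\begin{proof}
Run \textsc{FindCores}, and stop if some leaf finds $d_j>2w$. By Lemma~\ref{lem:invariant}, this implies $\nu>w$, and in particular $\det A=0$. Until then, all matrices $Y$, $T$ and $X$ have at most $2w$ columns.

A leaf takes $O(w^\omega)$ time by Proposition~\ref{pro:dense}, including the quantities needed for Lemma~\ref{lem:det}. In any other call, the dense matrices have $O((q-p)w)$ rows, so the products $Y''T'$, $T'T''$ and $X'T''$ take $O((q-p)w^\omega)$ time. These costs sum to $O(nw^{\omega-1})$ at each of the $O(\log n)$ depths.

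The product $CX'$ takes $O(w)$ time for each non-zero element of $C$. Every non-zero element of $A$ outside the diagonal blocks belongs to the matrix $C$ of exactly one call, namely the call that separates its row block from its column block. The elements can be distributed to their calls in $O(m\log n)$ time. All the sparse products therefore take $\tO(mw)$ time.

The correctness of \textsc{Solve} follows by induction from Lemma~\ref{lem:split}. That lemma holds for every solution $(z';x')$ of the first half, so a failure in either half proves that the whole system has no solution. A call spends $O((q-p)w^2)$ time on dense products and $O(1)$ time for each non-zero element of $C$. The total is $O(m+nw\log n)$.
\end{proof}

We can now prove the main theorem.

\main*
\begin{proof}
By Theorem~\ref{thm:order} and Proposition~\ref{pro:hess}, we can make $A$ a $w_0$-Hessenberg matrix in $\tO(mk)$ time, with $1\leq w_0=O(k\log^2n)$. We record the permutations and their signs. Theorem~\ref{thm:hess} with $w=w_0$ gives the first part.

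The permuted matrix is also $w$-Hessenberg for every $w\geq w_0$. Apply Theorem~\ref{thm:hess} with $w=w_0,2w_0,4w_0,\ldots$, capped at $n$, until it returns the data structure. An attempt fails only if $\nu>w$, so the last attempt has $w\leq\max(w_0,2\nu)=\tO(\kappa)$. This gives the second part.
\end{proof}

The digraph of $A$ depends on how equations are paired with variables. A good pairing does not have to be supplied either.

\begin{proposition}
Suppose only that, for some unknown permutation matrices $P$ and $Q$, the digraph of $PAQ$ has directed treewidth less than $k$. Then Theorem~\ref{thm:main} holds at the additional cost of one maximum matching in the bipartite graph of the non-zero elements of $A$.
\end{proposition}
\begin{proof}
Permute the rows so that a maximum matching lies on the diagonal. Let $e$ be the number of unmatched rows. The rank is at most the size of the matching, so $e\leq\nu$, and $\det A=0$ if $e>0$.

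By Theorem~\ref{thm:order} applied to $PAQ$, the columns have an order in which, for every $i$, at least $i-w$ rows are supported on the first $i$ columns, where $w=O(k\log^2n)$. All but at most $e$ of these rows are matched, and so are now indexed by one of those columns. Thus the same order has width at most $w+e$ in the new digraph. Apply Proposition~\ref{pro:compare} and Theorem~\ref{thm:main}.
\end{proof}

\subsection{A smaller exponent for sparse matrices}\label{sec:sparse}

We now take $h$ larger than $w$. The dense products then become rectangular, and the leaves can be handled by a block Krylov method.

Let $\omega(t)$ be the exponent of multiplying an $a^t\times a$ matrix by an $a\times a$ matrix. It is unchanged when the three dimensions are permuted. The function $\omega(t)$ is convex, and $\inf_{t\geq1}(\omega(t)-t)=1$ \cite{LoRo}. We also use the algorithm of Eberly, Giesbrecht, Giorgi, Storjohann and Villard.

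\begin{proposition}[{\cite[Section 4]{EGGSV}}]\label{pro:krylov}
Let $H\in\F^{h\times h}$ be non-singular, and suppose $H$ and its transpose can be applied to a vector in time $\mu\geq h$. For $1\leq s\leq h$ and $P\in\F^{h\times s}$, a Las Vegas algorithm computes $H^{-1}P$ in $\tO(h\mu+hs^{\omega-1})$ expected time.
\end{proposition}

This is the algorithm behind their Corollary 4.4 with blocking factor $s$, run on one block of $s$ columns instead of all $h/s$ blocks. For $s=1$, it is Wiedemann's bound.

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
Make $A$ a $w$-Hessenberg matrix with $w=\tO(k)$. Fix $\eta,\sigma\in(0,1)$, and let $h=\lceil w^{1+\eta}\rceil$ and $s=\lceil w^{1-\sigma}\rceil$. If $h>n$, Wiedemann's algorithm takes $\tO(mw^{1+\eta})$ time, so assume $h\leq n$. If $\F$ is small, we pass to an extension of degree $O(\log n)$ with at least $4n^3$ elements. This does not change the unique solution.

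Run \textsc{FindCores}$(0,N,-b)$. The kernel of $[-b\ \ A]$ is spanned by one vector $(z;x)$ with $z\neq0$, and $x/z$ is the solution. By Lemma~\ref{lem:invariant}, each $B_j$ has full row rank $h$, and $d_j\leq w+1$. We change only the way in which a leaf finds its kernel.

The matrix $B_j$ has $d_j+h$ columns. Let $e=\max(d_{j-1},d_j)$. Replacing the first $e$ columns by zeros gives a matrix $[0\ \ H_0]$, where $H_0$ is $h\times h$ and has rank at least $h-e$. It has at most $m_j$ non-zero elements, where $m_j$ is the number of non-zero elements of $A[j-1,j]$. Let $u(\alpha)=(\alpha,\alpha^2,\ldots,\alpha^h)^{\mathsf T}$, and consider
\[
H=H_0+\sum_{i=1}^e u(\alpha_i)u(\beta_i)^{\mathsf T}.
\]
Its determinant is a non-zero polynomial in the $\alpha_i$ and $\beta_i$. Indeed, the vectors $u(\alpha)$ span $\F^h$. While the partial sum is singular, we can choose $u(\alpha_i)$ outside its column space and $u(\beta_i)^{\mathsf T}$ outside its row space, which raises the rank by one. Once it is non-singular, we take $\alpha_i=0$.

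The degree of this polynomial is at most $2h^2$. Choose the parameters at random from a set of $4n^3$ elements. By the Schwartz--Zippel lemma and a union bound, the matrices $H$ of all leaves are non-singular with probability at least $1/2$. By fast multipoint evaluation and its transpose, $H$ and $H^{\mathsf T}$ can be applied in $\tO(m_j+h)$ time.

The difference between $B_j$ and $[0\ \ H]$ is an explicit sum of $2e$ matrices of rank at most one. So $B_j=[0\ \ H]+PR$, where $P$ has $2e$ columns and $R$ has $2e$ rows. Compute $W=H^{-1}P$ by $O(w/s)$ applications of Proposition~\ref{pro:krylov}. For $f\in\F^{d_j}$ and $g\in\F^h$, we have $B_j(f;g)=0$ if and only if $g=-WR(f;g)$. Hence $(f;y)\mapsto(f;-Wy)$ is an isomorphism from the solution space of
\[
y=R\,(f;-Wy)
\]
to $\ker B_j$. This system has $O(w)$ equations and unknowns. Forming it, finding a basis of its solutions and applying the isomorphism takes $O(w^{\omega(1+\eta)})$ time.

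Thus leaf $j$ takes
\[
\tO\Bigl(\frac ws\bigl(h(m_j+h)+hs^{\omega-1}\bigr)+w^{\omega(1+\eta)}\Bigr)
\]
expected time. The dense products of any other call take $O((q-p)w^{\omega(1+\eta)})$ time, and the sparse products take $\tO(mw)$ time in total, as before. Since $N=n/h$, the whole algorithm takes $\tO(mw^\tau)$ expected time for every
\begin{equation}\label{eq:tau}
\tau>\max\bigl\{1+\eta+\sigma,\ \ 1+(1-\sigma)(\omega-2),\ \ \omega(1+\eta)-1-\eta\bigr\}.
\end{equation}
We restart if a run exceeds a large constant times this bound, or if its output does not satisfy $Ax=b$. Each run succeeds with constant probability, so this is a Las Vegas algorithm.

Suppose $\omega>2$. The convex function $\omega(t)-t$ equals $\omega-1>1$ at $t=1$ and has infimum $1$. So it is less than $\omega-1$ at $t=1+\eta$ for all small $\eta>0$. For small $\eta=\sigma>0$, all three terms in \eqref{eq:tau} are therefore less than $\omega-1$.
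\end{proof}

For example, over the reals we have $\omega\leq9/4$ and $\omega(2)\leq25/8$ \cite{Uznanski}. Convexity gives $\omega(1+\eta)\leq9/4+7\eta/8$. With $\eta=2/13$ and $\sigma=1/13$, condition \eqref{eq:tau} holds for every $\tau>16/13$, whereas Theorem~\ref{thm:main} gives the exponent $5/4$.

\section{Determinants on a cylindrical grid}

In this section, we prove Theorem~\ref{thm:lower}. A \emph{butterfly minor} is obtained from a subgraph by repeatedly contracting an edge that is the only edge leaving its tail or the only edge entering its head.

The \emph{cylindrical grid} of order $g$ has vertices $(a,i)$ with $a\in[g]$ and $i\in[2g]$. We call $a$ the track and $i$ the column. Each track is a cycle, with edges $(a,i)\to(a,i+1)$ for $i<2g$ and a \emph{closing edge} $(a,2g)\to(a,1)$. For $a<g$, there is an edge $(a,i)\to(a+1,i)$ if $i$ is odd, and an edge $(a+1,i)\to(a,i)$ if $i$ is even.

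\begin{theorem}[Kawarabayashi and Kreutzer \cite{KK}]\label{thm:grid}
There is a function $f$ such that every digraph of directed treewidth at least $f(g)$ has the cylindrical grid of order $g$ as a butterfly minor.
\end{theorem}

We embed a dense matrix in this grid by laying out the usual systolic array for a matrix-vector product.

\begin{lemma}\label{lem:embed}
Given $M\in\F^{t\times t}$, we can construct in $O(t^2)$ time a matrix $A$ with $\det A=\det M$, whose digraph is a subgraph of a cylindrical grid of order $O(t)$.
\end{lemma}
\begin{proof}
Put weights on the edges of the grid of order $g$, and let $A$ be the identity minus the weighted adjacency matrix. Let $D$ be the $g\times g$ diagonal matrix of the weights of the closing edges. The other edges form an acyclic digraph, so their weighted adjacency matrix $L$ is nilpotent. Let $\Theta_{a,a'}$ be the element of $(I-L)^{-1}$ in row $(a,1)$ and column $(a',2g)$. It is the total weight of the paths between these vertices that use no closing edge. Since $\det(I-L)=1$, the identity $\det(I-XY)=\det(I-YX)$ gives
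\[
\det A=\det(I_g-\Theta D).
\]

View $\Theta$ as acting on a row vector whose elements travel along the tracks. An edge of a track multiplies its value by a chosen scalar. On any set of disjoint pairs of adjacent tracks, an odd column can add a multiple of the first track of each pair to the second, and an even column can do the reverse. All other edges of that column get weight zero. An invertible $2\times2$ matrix is a product of a bounded number of these elementary operations. So $O(1)$ columns suffice to apply arbitrary invertible maps to disjoint adjacent pairs, leaving the other tracks unchanged.

Name the values on the first $2t$ tracks $x_1,\ldots,x_t,y_1,\ldots,y_t$, and let $C=I_t-M$. We move the $x_i$ past the $y_j$ in $2t-1$ rounds. In round $t-i+j$, the values $x_i$ and $y_j$ are on the tracks $i+j-1$ and $i+j$, and we apply the invertible map
\[
(x_i,y_j)\mapsto(y_j+C_{i,j}x_i,\ x_i).
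\]
The pairs in one round are disjoint. Altogether, $(x,y)$ is mapped to $(y+xC,x)$. The rounds fit in a grid of order $g=O(t)$, whose remaining columns act as the identity.

The upper left $t\times t$ block of $\Theta$ is now $C$. With $D=\diag(I_t,0)$, we obtain $\det A=\det(I_t-C)=\det M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Theorem~\ref{thm:grid}, $\mathcal C$ contains all cylindrical grids and their subgraphs. The matrix in Lemma~\ref{lem:embed} has $O(t^2)$ rows and non-zero elements. So the assumed algorithm computes all $t\times t$ determinants in $O(t^{2c})$ time. As $\F$ is infinite, following its zero tests on a generic input gives a straight-line program of this length for the determinant. By the theorem of Baur and Strassen \cite{BS}, the exponent of the determinant in this model is $\omega$; see \cite[Chapter 16]{BCS}. Hence $2c\geq\omega$.
\end{proof}

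Together with Theorem~\ref{thm:main}, this settles every class closed under butterfly minors, over any infinite field with $\omega>2$. Determinants take $\tO(m)$ time if the directed treewidth is bounded. Otherwise, no deterministic algorithm in our model achieves an exponent below $\omega/2>1$.

\begin{thebibliography}{99}

\bibitem{AIM}
AIM Minimum Rank -- Special Graphs Work Group.
Zero forcing sets and the minimum rank of graphs.
\emph{Linear Algebra and its Applications}, 428(7):1628--1648, 2008.

\bibitem{AY}
N.~Alon and R.~Yuster.
Matrix sparsification and nested dissection over arbitrary fields.
\emph{Journal of the ACM}, 60(4), 2013.

\bibitem{Barioli}
F.~Barioli, W.~Barrett, S.~M. Fallat, H.~T. Hall, L.~Hogben, B.~Shader, P.~van den Driessche, and H.~van der Holst.
Parameters related to tree-width, zero forcing, and maximum nullity of a graph.
\emph{Journal of Graph Theory}, 72(2):146--177, 2013.

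\bibitem{BS}
W.~Baur and V.~Strassen.
The complexity of partial derivatives.
\emph{Theoretical Computer Science}, 22(3):317--330, 1983.

\bibitem{BCS}
P.~B\"urgisser, M.~Clausen, and M.~A. Shokrollahi.
\emph{Algebraic Complexity Theory}. Springer, 1997.

\bibitem{Cohen}
M.~B. Cohen, J.~Kelner, R.~Kyng, J.~Peebles, R.~Peng, A.~B. Rao, and A.~Sidford.
Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations.
arXiv:1811.10722, 2018.

\bibitem{EGGSV}
W.~Eberly, M.~Giesbrecht, P.~Giorgi, A.~Storjohann, and G.~Villard.
Faster inversion and other black box matrix computations using efficient block projections.
arXiv:cs/0701188, 2007.

\bibitem{EL}
S.~C. Eisenstat and J.~W.~H. Liu.
The theory of elimination trees for sparse unsymmetric matrices.
\emph{SIAM Journal on Matrix Analysis and Applications}, 26(3):686--705, 2005.

\bibitem{ENRS}
G.~Even, J.~Naor, S.~Rao, and B.~Schieber.
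Fast approximate graph partitioning algorithms.
\emph{SIAM Journal on Computing}, 28(6):2187--2214, 1999.

\bibitem{Fomin}
F.~V. Fomin, D.~Lokshtanov, M.~Pilipczuk, S.~Saurabh, and M.~Wrochna.
Fully polynomial-time parameterized computations for graphs and matrices of low treewidth.
arXiv:1511.01379, 2015.

\bibitem{FHT}
M.~F\"urer, C.~Hoppen, and V.~Trevisan.
Fast Gaussian elimination for low treewidth matrices.
In \emph{European Symposium on Algorithms}, 2025.

\bibitem{GK}
N.~Garg and J.~K\"onemann.
Faster and simpler algorithms for multicommodity flow and other fractional packing problems.
\emph{SIAM Journal on Computing}, 37(2):630--652, 2007.

\bibitem{Hogben}
L.~Hogben.
Minimum rank problems.
\emph{Linear Algebra and its Applications}, 432(8):1961--1974, 2010.

\bibitem{IMH}
O.~H. Ibarra, S.~Moran, and R.~Hui.
A generalization of the fast LUP matrix decomposition algorithm and applications.
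\emph{Journal of Algorithms}, 3(1):45--56, 1982.

\bibitem{JRST}
T.~Johnson, N.~Robertson, P.~D. Seymour, and R.~Thomas.
Directed tree-width.
\emph{Journal of Combinatorial Theory, Series B}, 82(1):138--154, 2001.

\bibitem{KK}
K.~Kawarabayashi and S.~Kreutzer.
The directed grid theorem.
In \emph{ACM Symposium on Theory of Computing}, 2015. arXiv:1411.5681.

\bibitem{KU}
E.~Kayaaslan and B.~U\c{c}ar.
Reducing elimination tree height for parallel LU factorization of sparse unsymmetric matrices.
In \emph{International Conference on High Performance Computing}, 2014.

\bibitem{LR}
T.~Leighton and S.~Rao.
Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms.
\emph{Journal of the ACM}, 46(6):787--832, 1999.

\bibitem{Li}
B.~Li.
Semidirect sums of tensors and the matrix multiplication exponent.
arXiv:2611.04175, 2026.

\bibitem{LoRo}
G.~Lotti and F.~Romani.
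On the asymptotic complexity of rectangular matrix multiplication.
\emph{Theoretical Computer Science}, 23(2):171--185, 1983.

\bibitem{OpenAI}
OpenAI.
An upper bound of 9/4 for the matrix multiplication exponent.
Preprint, \url{https://github.com/openai/math}, 2026.

\bibitem{RU}
T.~J. Richardson and R.~L. Urbanke.
Efficient encoding of low-density parity-check codes.
\emph{IEEE Transactions on Information Theory}, 47(2):638--656, 2001.

\bibitem{LRT}
R.~J. Lipton, D.~J. Rose, and R.~E. Tarjan.
Generalized nested dissection.
\emph{SIAM Journal on Numerical Analysis}, 16(2):346--358, 1979.

\bibitem{Solomonik}
E.~Solomonik.
Sparse LDL, LU, and inverse butterfly factorization via tree decomposition.
arXiv:2504.20305, 2025.

\bibitem{TD}
M.~Trefois and J.-C. Delvenne.
Zero forcing number, constrained matchings and strong structural controllability.
\emph{Linear Algebra and its Applications}, 484:199--218, 2015.

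\bibitem{Uznanski}
P.~Uzna\'nski.
Rectangular matrix multiplication from polynomial products.
arXiv:2610.10494, 2026.

\bibitem{WXZ}
J.~Wang, C.~Xu, and S.~Zhou.
Solving systems of linear equations through zero forcing set and application to lights out.
arXiv:2208.09731, 2022.

\bibitem{Wiedemann}
D.~H. Wiedemann.
Solving sparse linear equations over finite fields.
\emph{IEEE Transactions on Information Theory}, 32(1):54--62, 1986.

\end{thebibliography}
\end{document}
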